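\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\Nc{\mathcal N}
\def\Fc{\mathcal F}
\def\Sc{\mathcal S}
\def\Ic{\mathcal I}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\cor}{cor}

\begin{document}

\title{Worst-Case Rate Regions of Acyclic Networks with Two Arbitrarily Correlated Files: An Exact Reduction to Independent Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the networks that can deliver every pair of files with given individual and joint entropy rates. The files need not be memoryless or stationary. The networks are acyclic, with noiseless links and an optional discrete memoryless channel on the last hop, and all nodes receive a header of vanishing rate. Caching networks and broadcast, multiple-access and interference channels are special cases. First, a randomly drawn source is shown to be the hardest one in all these networks at once, with an exponential strong converse. Then, a matching scheme is given, in which some nodes decode both files and the others ignore the correlation. The worst-case rate region is therefore exactly a finite union of regions for independent files. Consequences include a max-flow min-cut theorem for single-sender wired networks with disjoint requests. The results extend to any number of files, provided that the entropy of each subset is the smaller of its total length and the joint entropy.
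\end{abstract}

\section{Introduction and Setup}\label{sec:intro}

Most of the theory of content delivery, including coded caching \cite{man}, assumes independent files. For correlated files, Hassanzadeh, Tulino, Llorca and Erkip \cite{htle} proposed to reuse that theory: they compress the library into Gray-Wyner descriptions \cite{gw} and pass these to a correlation-unaware caching scheme. With two memoryless files and two receivers, their scheme is optimal in part of the memory range and within half a conditional entropy elsewhere. Larger networks are treated in \cite{htle2}, and files made of shared independent blocks in \cite{yg,wan}.

Whether correlated files can be reduced to independent ones is a question for every network. When all receivers of a wired network want all files, entropies and cuts give the answer \cite{sw,ho}. However, separating compression from transmission loses rate in general \cite{rjce,ces}, and the rates depend on more than entropies, as in the Gray-Wyner network and in multiple-access and broadcast channels \cite{gw,ces,hc}.

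In this paper, we show that an exact reduction exists for the worst case. We fix the entropy rates $H_1,H_2$ of two files and their joint entropy rate $J$, and ask when a network can deliver \emph{every} such pair. Codes may be designed for the particular source. For a set $\Fc$ of nodes, we define a \emph{split network} with independent files. In it, each node of $\Fc$ is handed both files, but what it observes must determine them up to $H_1+H_2-J$ bits per symbol. Our main result, Theorem~\ref{thm:main}, states that the following are equivalent:
\begin{itemize}
\item the network delivers every pair with these entropies;
\item it delivers one randomly drawn pair, which does not depend on the network;
\item one of its split networks delivers independent files.
\end{itemize}
This holds for any acyclic topology and any placement of files and requests. Noise is allowed on the last hop only, and a common header of $o(n)$ bits is permitted at block length $n$. For three or more files, the result covers the entropy profiles of Definition~\ref{def:lib}. It does not determine the region of a particular memoryless source, which can be larger (Example~\ref{ex:dsbs}).

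The closest earlier result is due to Muchnik \cite{muchnik} and Chernov et al.\ \cite{chernov}. In the language of Kolmogorov complexity, they found a hardest pair for one network, the two-receiver Gray-Wyner network, by a counting argument. In lossy coding, Asnani et al.\ \cite{asnani} showed that the Gaussian source is the worst one with a given covariance under quadratic distortion, over a broad class of networks. Our theorem is a lossless counterpart, with entropies in place of covariances. Describing correlated files by a bipartite graph with given degrees goes back to \cite{ah,pcr}.

Counting codes suffices when every node observes fewer than $nJ$ bits. It fails otherwise, since a node can then store the whole support of the source in its decoding table. Our converse handles such nodes by a load-balancing argument, and it replaces large tables by short lists of examples, an idea from sample compression in learning theory \cite{lw}.

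Sec.~\ref{sec:model} gives the model, and Sec.~\ref{sec:split} defines split networks. The converse is proved in Sec.~\ref{sec:lower}. Sec.~\ref{sec:ach} presents the matching scheme and its applications, and Sec.~\ref{sec:conc} concludes.

\section{Network Model and Problem Formulation}\label{sec:model}

Fix $N\ge2$, rates $H_1,\dots,H_N>0$, and $J$ with $\max_iH_i\le J\le\sum_iH_i$. For $A\subseteq[N]$, let $H_A=\sum_{i\in A}H_i$. The \emph{redundancy} is
$$\Delta=H_{[N]}-J.$$
At block length $n$, file $X_i$ is a string of $\ell_i=\lfloor nH_i\rfloor$ bits. The tuple $X=(X_1,\dots,X_N)$ lies in $\Omega=\prod_i\{0,1\}^{\ell_i}$. We write $\mu$ for the uniform distribution on $\Omega$, and \emph{independent files} means $X\sim\mu$.

\begin{definition}\label{def:lib}
A \emph{library} is a sequence of distributions on $\Omega$, one for each $n$, whose supports $\Sc$ satisfy
\begin{equation}\label{eq:fiber}
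\max_{x}\,\big|\{x'\in\Sc:\ x'_A=x_A\}\big|\le 2^{n(J-H_A)^++o(n)}
\end{equation}
for every $A\subseteq[N]$. For $A=\emptyset$, this says $|\Sc|\le2^{nJ+o(n)}$.
\end{definition}

A \emph{network} $\Nc$ is a finite directed acyclic graph. Its nodes are \emph{transmitters} (senders and relays) and \emph{receivers}, and receivers have no outgoing links. Link $e$ carries $\lfloor nC_e\rfloor$ bits without error. Each node holds a possibly empty subset of the files, and receiver $v$ requests the files $X_{D_v}$, where $D_v\subseteq[N]$.

In addition, a finite-alphabet memoryless channel is used $n$ times. It has an input at each transmitter and an output at each receiver. If this channel is trivial, the network is \emph{wired}. The \emph{observation} of a node consists of the files it holds, its incoming link values and, for a receiver, its channel output. A code has the following components:
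\begin{itemize}
\item \textbf{Header:} a fixed-length function of $X$, given to every node.
\item \textbf{Encoders:} each transmitter maps its observation and the header to its outgoing link values and channel input.
\item \textbf{Decoders:} each receiver maps its observation and the header to an estimate of its request.
\end{itemize}
The code \emph{succeeds} if all estimates are correct.

\begin{definition}
A network \emph{serves} a library, or independent files, if there are codes with headers of $o(n)$ bits whose success probability tends to one. For a given graph and channel, the \emph{worst-case rate region} is the set of vectors $(C_e)$ for which the network serves every library.
\end{definition}

If one sender holds all files and reaches the other nodes at a positive rate, it can send the header at a vanishing cost in rate. This is the case in the applications of Sec.~\ref{sec:ach}. When no node holds all files, the header is an assumption of the model.

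\begin{remark}
Consider arbitrary discrete sources $\Xi_1,\dots,\Xi_N$, depending on $n$, such that $-\frac1n\log_2 P(\Xi_A)\to\min\{H_A,J\}$ in probability for every $A$. Discard the atypical tuples, index the typical values of each source, and move the $o(n)$ surplus bits of each index to the header. A typical value of $\Xi_A$ has at most $2^{n(J-H_A)^++o(n)}$ typical extensions, so the result is a library. For $N=2$, this covers every pair whose three normalized self-informations converge in probability to $H_1,H_2,J$. For $N\ge3$, it restricts the entropy profile.
\end{remark}

\begin{example}\label{ex:cache}
The broadcast caching network of \cite{man,htle}, with fixed-length multicast codewords, is a wired network. The sender has a link of capacity $M_k$ to a \emph{cache node} for each user $k$, and a link of capacity $R$ to a \emph{multicast node} for each demand vector $\mathbf d$. Receiver $(k,\mathbf d)$ requests file $d_k$. It is joined to these two nodes by links of capacities $M_k$ and $R$.
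\end{example}

\section{Split Networks}\label{sec:split}

Let $\Fc$ be any set of nodes. These will be the nodes that decode all files. The \emph{split network} $\Nc_\Fc$ has one new transmitter, the \emph{helper}, which holds all files. Each $v\in\Fc$ is replaced by the following nodes:
\begin{itemize}
\item \textbf{Checker:} a receiver that takes over the files, incoming links and channel output of $v$. It also has its own link of capacity $\Delta$ from the helper, and it requests all $N$ files.
\item \textbf{Informed Transmitter:} if $v$ is a transmitter, a node that holds all files and takes over the outgoing links and channel input of $v$.
\end{itemize}
The nodes outside $\Fc$ are unchanged, so $\Nc_\emptyset$ is equivalent to $\Nc$. Split networks are used with independent files only. Their definition involves the correlation through the single number $\Delta$.

\section{Lower Bounds}\label{sec:lower}

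In this section, we construct the hardest library. We then convert any code for it into a code for a split network.

\subsection{Generic libraries}

Fix a universal prefix-free machine. For $E\subseteq\Omega$, let $\kappa(E)$ be the length of a shortest program that prints $E$. We need two standard facts: $\sum_E2^{-\kappa(E)}\le1$, and a set computed by a fixed algorithm from $b$ bits of data has $\kappa(E)\le2b+O(1)$. The next lemma is a form of Occam's razor \cite{occam}.

\begin{lemma}\label{lem:generic}
For each $n$, let $m=2^{\lfloor nJ\rfloor}$, and draw $x^1,\dots,x^m$ independently from $\mu$. With probability one, for all large $n$ and all $E\subseteq\Omega$,
\begin{equation}\label{eq:generic}
\big|\{j:\ x^j\in E\}\big|\le 2m\mu(E)+\kappa(E)+n.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The left side, $\nu$, satisfies $\mathbb E[2^\nu]=(1+\mu(E))^m\le2^{2m\mu(E)}$. By Markov's inequality, \eqref{eq:generic} fails for $E$ with probability at most $2^{-\kappa(E)-n}$. Sum over $E$ and apply the Borel-Cantelli lemma.
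\end{IEEEproof}

Fix points that satisfy \eqref{eq:generic} for all large $n$, and let $X=x^j$ with $j$ uniform on $[m]$. We call this a \emph{generic library}. It satisfies \eqref{eq:fiber}, because the set $\{x':x'_A=x_A\}$ has $\kappa=O(n)$. The same bound shows that $X_A$ has entropy $n\min\{H_A,J\}+o(n)$.

\subsection{Rough codes}

The conversion will first produce a code with very weak guarantees. Given $\Fc$, let the \emph{target} of $v\in\Fc$ be $X$, and let the target of a receiver $v\notin\Fc$ be $X_{D_v}$.

\begin{definition}
An \emph{$\alpha$-rough code} for $\Fc$ has no header. Transmitters in $\Fc$ encode from $X$, and the others encode from their observations. Each node with a target maps its observation to a list, of size at most $2^{n(\Delta+\alpha)}$ for nodes in $\Fc$ and at most $2^{\alpha n}$ otherwise. There must be a set $E$ with $\mu(E)\ge2^{-\alpha n}$ such that, given $X=x\in E$, each list contains its target with probability at least $2^{-\alpha n}$.
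\end{definition}

\begin{lemma}\label{lem:amplify}
If, for every $\alpha>0$, there are $\alpha$-rough codes for $\Fc$ of arbitrarily large length, then $\Nc_\Fc$ serves independent files.
\end{lemma}
\begin{IEEEproof}
We combine covering by translates (compare \cite{le}), blowing up \cite{agk}, and hashing.

With positive probability, $\lceil2^{\alpha n}(1+\ln|\Omega|)\rceil$ random translates of $E$ cover $\Omega$. Fix such translates, and let the header name a shift $a$ with $X\oplus a\in E$. All nodes run the rough code on $X\oplus a$ and shift their lists back.

Given $X$, the link values are fixed, and the channel output $Y$ of a receiver has independent coordinates. McDiarmid's inequality \cite{mcd} says that a function of $Y$ that is $1$-Lipschitz in Hamming distance deviates from its mean by $s$ or more, in a given direction, with probability at most $e^{-2s^2/n}$. Apply it to the distance from $Y$ to the set of outputs whose list contains the target. This set has probability at least $2^{-\alpha n}$, so the mean distance is at most $\sqrt\alpha\,n$. Hence the distance exceeds $2\sqrt\alpha\,n$ with probability at most $e^{-2\alpha n}$. Each receiver takes the union of its lists over all outputs within that distance of $Y$. This multiplies the list size by at most $2^{n\phi(\alpha)}$, where $\phi(\alpha)\to0$ as $\alpha\to0$.

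Next, give each node with a target a random hash of it, $\lceil\alpha n\rceil$ bits longer than the logarithm of its list size bound. The hash singles out the target, except with probability at most $2^{-\alpha n}$. For a checker, $\lfloor n\Delta\rfloor$ of these bits come from the helper. All other hash bits go in the header. Fix the hash functions by averaging. Thus, for every $\eta>0$, the network $\Nc_\Fc$ has a code of some length $n_0\ge1/\eta$, with at most $\eta n_0$ header bits and error probability at most $\eta$.

For any large $n$, use $b=\lfloor n/n_0\rfloor$ copies of this code, and put the $O(\eta n)$ leftover file bits in the header. With probability tending to one, at most $2\eta b$ copies fail. Each receiver is then left with at most $2^{b+2\eta nH_{[N]}}=2^{O(\eta n)}$ candidates, which a further $O(\eta n)$ hash bits resolve. Letting $\eta\to0$ slowly completes the proof.
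\end{IEEEproof}

\subsection{Lower bound for generic libraries}

\begin{theorem}\label{thm:converse}
Suppose that no split network of $\Nc$ serves independent files. Then there is $\epsilon>0$ such that, for every generic library and all large $n$, every code with at most $\epsilon n$ header bits succeeds with probability less than $2^{-\epsilon n}$.
\end{theorem}
\begin{IEEEproof}
There are finitely many sets $\Fc$. By Lemma~\ref{lem:amplify}, there is $\alpha\in(0,J)$ such that, for all large $n$, no $\Fc$ has an $\alpha$-rough code. Put $\epsilon=\alpha/19$ and $\beta=2^{\epsilon n}$. For large $n$, $\beta$ exceeds any fixed polynomial in $n$, and $m\ge\beta^{18}$. Suppose that a code has at most $\epsilon n$ header bits and succeeds with probability at least $1/\beta$. We build an $\alpha$-rough code, which is a contradiction.

\emph{Step 1: fixing the header and the types.}
For some header value, the probability that it occurs and the code succeeds is at least $\beta^{-2}$. Use this value on all inputs. The result is a code without header that succeeds with probability at least $\beta^{-2}$. Let $f_v$ be its map at node $v$.

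A \emph{state} $\sigma$ is any assignment of values to the files, the links and the channel inputs. It need not be consistent with the code, and it takes $O(n)$ bits to write down. The \emph{label} $\lambda_v(\sigma)$ is what $v$ should output: its outgoing link values and channel input if it is a transmitter, and its requested files if it is a receiver. Let $\sigma^j$ be the state produced by the code on $x^j$.

For at least $m\beta^{-2}/2$ indices $j$, the code succeeds on $x^j$ with probability at least $\beta^{-2}/2$. Fix such a $j$ and a receiver $v$. The channel inputs and the output at $v$ have polynomially many joint types. So, for some joint type, the probability that it occurs and $v$ is correct is at least $\beta^{-3}$. By the pigeonhole principle, one choice $(\tau_v)$ of types works for all $j$ in a set $\Ic$ with $|\Ic|\ge m\beta^{-3}$.

For a receiver $v$, let $\Gamma_v(\sigma)$ be the set of observations whose files and link values agree with $\sigma$, and whose channel output has joint type $\tau_v$ with the inputs in $\sigma$. For a transmitter, let $\Gamma_v(\sigma)$ consist of its single observation in $\sigma$. In state $\sigma$, every element of $\Gamma_v(\sigma)$ has the same probability $w_v$, which does not depend on $\sigma$. For transmitters, $w_v=1$.

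The \emph{mass} of a set of observations at $v$ is $w_v$ times its size. Each $\Gamma_v(\sigma)$ has mass at most one. Call $\omega\in\Gamma_v(\sigma^j)$ \emph{correct for $j$} if $f_v(\omega)=\lambda_v(\sigma^j)$. For each $j\in\Ic$ and each node, the observations correct for $j$ have mass at least $\beta^{-3}$.

\emph{Step 2: choosing $\Fc$.}
Define
\begin{align*}
\deg_v(\omega)&=|\{j\in\Ic:\ \omega\in\Gamma_v(\sigma^j)\}|,\\
\cor_v(\omega)&=|\{j\in\Ic:\ \omega\text{ is correct for }j\}|.
\end{align*}
Call $\omega$ \emph{clean} if $\cor_v(\omega)\ge\beta^{-4}\deg_v(\omega)$. A clean $\omega$ is \emph{heavy} if $\cor_v(\omega)\ge\beta^5$, and \emph{light} otherwise. Thus
\begin{equation}\label{eq:light}
\deg_v(\omega)<\beta^9\quad\text{for light }\omega.
\end{equation}
Summed over $j\in\Ic$, the mass of the observations that are correct for $j$ but not clean is at most
$$w_v\beta^{-4}\sum_\omega\deg_v(\omega)\le\beta^{-4}|\Ic|.$$
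At each node, this mass therefore exceeds $\beta^{-3}/2$ for at most $2|\Ic|/\beta$ indices. So at least half of the indices in $\Ic$ have correct clean mass at least $\beta^{-3}/2$ at every node. At least half of that mass is heavy, or at least half is light. By the pigeonhole principle, there are a set $\Fc$ of nodes and a set $\Ic'\subseteq\Ic$ with $|\Ic'|\ge2m\beta^{-4}$ such that, for all $j\in\Ic'$:
\begin{itemize}
\item[(H)] at each $v\notin\Fc$, the heavy observations correct for $j$ have mass at least $\beta^{-4}$;
\item[(L)] at each $v\in\Fc$, the light observations in $\Gamma_v(\sigma^j)$ have mass at least $2\beta^{-4}$.
\end{itemize}

\emph{Step 3: short descriptions outside $\Fc$.}
Put $q=\lceil n^2m\beta^{-5}\rceil$ and $r=\lceil n^2\beta^4\rceil$. Draw $j_1,j_2,\dots$ independently and uniformly from $\Ic$. Say that a draw $j$ \emph{covers} $\omega$ at $v$ if $\omega\in\Gamma_v(\sigma^j)$. For $v\notin\Fc$, let $L_v(\omega)$ consist of the labels $\lambda_v(\sigma^j)$ of the first $r$ covering draws among $j_1,\dots,j_q$, or of all of them if there are fewer.

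Let $\omega$ be heavy. The probability that it is correct for none of $j_1,\dots,j_q$ is at most $(1-\beta^5/m)^q\le e^{-n^2}$. The probability that it is correct for none of the first $r$ covering draws in the infinite sequence is at most $(1-\beta^{-4})^r\le e^{-n^2}$. If neither event occurs, then $f_v(\omega)\in L_v(\omega)$. There are only $2^{O(n)}$ observations, so we can fix the draws such that this holds for all $v\notin\Fc$ and all heavy $\omega$.

Call a state $\sigma$ \emph{admissible} if, for every $v\notin\Fc$, the set
$$\{\omega\in\Gamma_v(\sigma):\ \lambda_v(\sigma)\in L_v(\omega)\}$$
has mass at least $\beta^{-4}$. By (H), $\sigma^j$ is admissible for all $j\in\Ic'$. At a transmitter, $L_v(\omega)\subseteq\{f_v(\omega)\}$. Hence, in an admissible state, every transmitter outside $\Fc$ follows its map $f_v$.

\emph{Step 4: load balancing inside $\Fc$.}
Put $\Lambda=\lceil\beta^{18}|\Omega|/m\rceil$. For each $v\in\Fc$ and each observation $\omega$, start with an empty list $L_v(\omega)$. Call $\omega$ \emph{saturated} once this list has $\Lambda$ entries.

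Go through all $x\in\Omega$ in some order. \emph{Accept} $x$ if there is an admissible state $\sigma$ with files $x$ such that, at every $v\in\Fc$, the currently unsaturated part of $\Gamma_v(\sigma)$ has mass at least $\beta^{-4}$. In that case, pick one such state $\sigma(x)$, and add $x$ to the lists of all those unsaturated observations.

At the end, each saturated $\omega$ at $v$ lies in $\Gamma_v(\sigma(x))$ for at least $\Lambda$ accepted points $x$. Draw
$$q'=\lceil n^2|\Omega|/\Lambda\rceil\le2n^2m\beta^{-18}$$
accepted points uniformly and independently, or none if no point was accepted. Let $\Phi_v$ be the union of their sets $\Gamma_v(\sigma(x))$. A given saturated observation lies outside $\Phi_v$ with probability at most $(1-\Lambda/|\Omega|)^{q'}\le e^{-n^2}$. Fix the draws such that, for all $v\in\Fc$, the set $\Phi_v$ contains every saturated observation. Its mass is at most $q'$.

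Let $E$ be the set of $x\in\Omega$ for which some admissible state $\sigma$ with files $x$ gives $\Gamma_v(\sigma)\setminus\Phi_v$ mass at least $\beta^{-4}$ at every $v\in\Fc$. Observations outside $\Phi_v$ were never saturated, so every point of $E$ was accepted.

\emph{Step 5: the set $E$ is large.}
Fix $v\in\Fc$. By \eqref{eq:light}, the mass of the light observations in $\Gamma_v(\sigma^j)\cap\Phi_v$, summed over $j\in\Ic'$, is at most $q'\beta^9$. It therefore exceeds $\beta^{-4}$ for at most $q'\beta^{13}\le2n^2m\beta^{-5}$ indices. If $j\in\Ic'$ is not such an index for any $v\in\Fc$, then (L) gives $x^j\in E$. Hence
$$|\{j:\ x^j\in E\}|\ge m\beta^{-4}.$$

The set $E$ can be computed, without knowing the maps $f_v$, from the at most $q+q'$ sampled states and $O(n)$ further bits. These bits specify the finite structure of the network, the file and link lengths, $\Fc$, $r$, the types $\tau_v$, and the integer thresholds $\lceil\beta^{-4}/w_v\rceil$. Thus $\kappa(E)=O(n^3m\beta^{-5})$, and \eqref{eq:generic} gives
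$$m\beta^{-4}\le2m\mu(E)+O(n^3m\beta^{-5}).$$
It follows that $\mu(E)\ge\beta^{-5}$.

\emph{Step 6: the rough code.}
Transmitters outside $\Fc$ use $f_v$. A transmitter in $\Fc$ outputs $\lambda_v(\sigma(x))$ when $x\in E$, and anything otherwise. For $x\in E$, admissibility and induction along the graph show that the network is in state $\sigma(x)$. Each node with a target outputs $L_v(\omega)$, which contains the target with probability at least $\beta^{-4}$. The list sizes are at most $r\le\beta^5$ outside $\Fc$, and at most $\Lambda\le2^{n\Delta}\beta^{19}$ inside $\Fc$. Since $\beta^{19}=2^{\alpha n}$, this code is $\alpha$-rough.
\end{IEEEproof}

\section{An Achievable Scheme Based on Split Networks and Its Optimality}\label{sec:ach}

Suppose that $\Nc_\Fc$ serves independent files, and call such a code the \emph{inner code}. For a library with support $\Sc$, the scheme works as follows.

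\textbf{Scrambler:} Each file $X_i$ is replaced by $\pi_i(X_i)$, where $\pi_i$ is a permutation of $\{0,1\}^{\ell_i}$. Write $\pi(X)$ for the resulting tuple. The header consists of the inner header of $\pi(X)$ and a hash of $X$ with $o(n)$ bits.

\textbf{Nodes outside $\Fc$:} These run the inner code, and the receivers invert the permutations.

\textbf{Nodes in $\Fc$:} Such a node runs the decoder of its checker once for every possible helper message. This gives a list of at most $2^{n\Delta}$ tuples. It selects the unique $x'\in\Sc$ whose hash is right and whose image $\pi(x')$ is on the list. It then outputs its request, or acts as its informed transmitter on $\pi(x')$.

\begin{theorem}\label{thm:ach}
If $\Nc_\Fc$ serves independent files, then $\Nc$ serves every library, by codes in which every node of $\Fc$ recovers all files with probability tending to one.
\end{theorem}
\begin{IEEEproof}
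Choose the permutations and the hash function independently and uniformly. Then $\pi(X)\sim\mu$. Consider a reference run of the inner code on $\pi(X)$ in $\Nc_\Fc$. With probability tending to one, all its receivers are correct, and so each checker's list contains $\pi(X)$.

Condition on $X=x$, on $\pi(x)$ and on the channel outputs. This fixes the lists. Let $x'\in\Sc$, $x'\ne x$, agree with $x$ exactly on the files in $A$. Then $\pi(x')$ is uniform on a set of $\prod_{i\notin A}(2^{\ell_i}-1)$ points. It lies on a given list with probability at most
$$\min\Big\{1,\ \frac{2^{n\Delta}}{\prod_{i\notin A}(2^{\ell_i}-1)}\Big\}\le2^{-n(J-H_A)^++O(1)}.$$
By \eqref{eq:fiber}, the expected number of wrong library tuples on the list is at most $2^{o(n)}$. A sufficiently long hash of $o(n)$ bits removes all of them with probability tending to one.

When these events hold, induction along the graph shows that the scheme sends the same signals as the reference run. Couple the channel outputs of the two runs. Then all receivers are correct, and all nodes of $\Fc$ recover $X$. Finally, fix the permutations and the hash function by averaging.
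\end{IEEEproof}

\subsection{Optimality of the scheme}

\begin{theorem}\label{thm:main}
Fix a generic library. For every network $\Nc$ in the model of Sec.~\ref{sec:model}, the following are equivalent:
\begin{itemize}
\item[(a)] $\Nc$ serves every library;
\item[(b)] $\Nc$ serves the generic library;
\item[(c)] $\Nc_\Fc$ serves independent files for some set $\Fc$ of nodes.
\end{itemize}
In particular, the worst-case rate region is
$$\bigcup_{\Fc}\big\{(C_e):\ \Nc_\Fc\text{ serves independent files}\big\}.$$
Outside this region, the success probability on the generic library decays exponentially in $n$.
\end{theorem}
\begin{IEEEproof}
A generic library is a library, so (a) implies (b). Theorem~\ref{thm:converse} shows that (b) implies (c), and gives the last claim. Theorem~\ref{thm:ach} shows that (c) implies (a).
\end{IEEEproof}

\subsection{Illustration of Results: Wired Networks with One Sender}

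Consider a wired network in which a sender $s$ holds all files and the other nodes hold none. Let $\cut(U,B)$ be the minimum capacity of a cut that separates the node set $U$ from the node set $B$, and define
$$\Fc^*=\{s\}\cup\{v\ne s:\ \cut(s,v)\ge J\}.$$
Let $\Nc^*$ be $\Nc$ with all files given to the nodes of $\Fc^*$.

\begin{corollary}\label{cor:cut}
For such a network:
\begin{itemize}
\item[(i)] If $\Nc$ serves every library, then $\Nc^*$ serves independent files. If $\Nc^*$ serves independent files, then $\Nc$ with doubled capacities serves every library.
\item[(ii)] If the requests $D_v$ are pairwise disjoint, then $\Nc$ serves every library if and only if
\begin{equation}\label{eq:cut}
\cut(\Fc^*,B)\ge\sum_{v\in B}H_{D_v}
\end{equation}
for every set $B$ of receivers outside $\Fc^*$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
Suppose that $\Nc_\Fc$ serves independent files. We show that $\Fc\subseteq\Fc^*$, by induction in topological order. Let $v\in\Fc\setminus\{s\}$, and let $U$ consist of $s$ and the earlier nodes of $\Fc$. The cut-set bound for the checker of $v$ gives $\cut(U,v)\ge H_{[N]}-\Delta=J$. A cut between $s$ and $v$ either separates $U$ from $v$, or separates $s$ from another node of $U$. In both cases its capacity is at least $J$. With Theorem~\ref{thm:main}, this proves the first part of (i). The cut-set bound in $\Nc^*$ then gives the necessity of \eqref{eq:cut}.

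For the second part of (i), use one copy of the capacities to multicast the index of $X$ in $\Sc$ to $\Fc^*$, with $o(n)$ bits in the header. This is possible because the multicast capacity is the smallest min-cut to a destination \cite{acly}. On the other copy, run the code for $\Nc^*$ on $X\oplus a$, where $a$ is a uniform shift that is then fixed by averaging.

For sufficiency in (ii), merge the transmitters of $\Nc_{\Fc^*}$ that hold all files into one source. The checker of $s$ holds all files already. Start each flow path of $\Nc$ at its last node in $\Fc^*$ before its endpoint. This shows that every other checker has max-flow at least $J+\Delta=H_{[N]}$. By \eqref{eq:cut}, there is also one flow that delivers $H_{D_v}$ to each receiver $v\notin\Fc^*$ simultaneously.

We now argue as for two-level multicast in \cite{km}. Over a large field, a random linear code gives each checker full rank, and makes the symbols at the ends of the latter flow linearly independent. The source applies an invertible matrix that turns those symbols into the requested ones. With symbols of $\lceil\sqrt n\rceil$ bits, rounding costs $O(1)$ symbols, which go in the header. Theorem~\ref{thm:ach} completes the proof.
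\end{IEEEproof}

For the two-receiver Gray-Wyner network, (ii) is the probabilistic form of the worst-case region in \cite{chernov}. With overlapping requests, the checkers cannot be replaced by cut conditions, as the next example shows.

\begin{example}
Let $H_1=H_2=1<J$. The sender feeds two relays, and all links have capacity one. Each relay feeds a receiver of its own, which requests $X_1$. Both relays also feed a third receiver, which requests $X_2$. The third receiver belongs to $\Fc^*$, and $\Nc^*$ serves independent files. For a generic library, however, Fano's inequality forces each relay input to have entropy $o(n)$ given $X_1$. The third receiver must therefore fail.
\end{example}

\subsection{Illustration of Results: Broadcast Channels}

The next result settles the worst-case form of the problem of Han and Costa \cite{hc} in terms of the channel capacity region.

\begin{corollary}
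Consider a two-receiver discrete memoryless broadcast channel whose marginal channels have positive capacity. The sender holds two files, and receiver $i$ requests $X_i$. Let $\mathcal C$ be the capacity region for common and private message rates $(R_0,R_1,R_2)$. The channel serves every library if and only if $\mathcal C$ contains one of the points
\begin{gather*}
(0,H_1,H_2),\qquad (J,0,0),\\
(H_1,0,J-H_1),\qquad (H_2,J-H_2,0).
\end{gather*}
\end{corollary}
\begin{IEEEproof}
At the first point, send the files separately. At the second, send the index of $X$ in $\Sc$ to both receivers. At the third, send $X_1$ to both, and send receiver 2 the index of $X_2$ among the values compatible with $X_1$. By \eqref{eq:fiber}, this leaves $o(n)$ bits for the header. The fourth point is symmetric.

Conversely, take $\Fc$ from Theorem~\ref{thm:main}. If it contains neither receiver, the first point is achievable. Otherwise, apply Theorem~\ref{thm:ach} to the library $X_i=(W_0,W_i)$, where $W_0,W_1,W_2$ are independent and uniform, with rates $\Delta$, $J-H_2$ and $J-H_1$. The receivers in $\Fc$ recover all three messages, which gives one of the other three points. The header costs $o(n)$ additional channel uses.
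\end{IEEEproof}

\subsection{Illustration of Results: Caching with Unequal Caches}

Consider Example~\ref{ex:cache} with $K$ users and cache capacities $M_1\le\dots\le M_K$. Let $R^{\rm ind}_k$ be the optimal peak rate for independent files when only the first $k$ users are present. Put $R^{\rm ind}_0=0$ and $M_{K+1}=\infty$.

\begin{corollary}\label{cor:cache}
The infimum of the peak rates that serve every library is
$$\min_{0\le k\le K}\ \max\big\{R^{\rm ind}_k,\ J-M_{k+1}\big\}.$$
\end{corollary}
\begin{IEEEproof}
Let $R$ serve every library, and take $\Fc$ from Theorem~\ref{thm:main}. We may assume $R<J$, since the term $k=0$ is at most $J$. Let $k$ be the number of users $i$ with $M_i+R<J$, so that $R\ge J-M_{k+1}$. A node of $\Fc$ that holds no file needs incoming capacity at least $J$. Hence $\Fc$ contains no multicast node, and no cache node or receiver of the first $k$ users. These users are thus served with independent files, and $R\ge R^{\rm ind}_k$.

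Conversely, let $R$ exceed the $k$th term. Serve the first $k$ users by applying a code for independent files to a suitable shift of $X$. For each demand vector, the multicast codeword divides $\Sc$ into at most $2^{nR}$ cells. Subdividing them into cells of size at most $\lceil|\Sc|2^{-nR}\rceil$ adds at most $2^{nR}$ cells, so the new cell can be sent at the same asymptotic rate. Each remaining user has at most $2^{nM_{k+1}+o(n)}$ candidates for $X$. A random hash, stored in its cache with $o(n)$ further bits in the header, resolves them.
\end{IEEEproof}

\begin{example}\label{ex:dsbs}
Take two users and the entropies of the doubly symmetric binary source used in \cite{htle}: $H_1=H_2=1$ and $J=1+h(0.2)\approx1.722$, where $h$ is the binary entropy function.

For $(M_1,M_2)=(0,J-1)$, the worst-case rate is $1$, attained at $k=1$. Letting both users decode everything costs $1.722$, and ignoring the correlation costs at least $2-M_2\approx1.278$. The optimal code thus needs both kinds of nodes.

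For $M_1=M_2=0.25$, the worst-case rate is $J-0.25\approx1.472$, since $R_2^{\rm ind}\ge1.5$. For the binary source itself, \cite{htle} achieves $J-0.5\approx1.222$. That additional gain cannot be guaranteed from the entropies alone.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

We have shown that two-file sources with given entropy rates have a common hardest member for all acyclic networks with noiseless links, a discrete memoryless last hop and a header of vanishing rate. For that source, it is optimal for each node either to decode both files or to run a code for independent files. This reduces the worst-case rate region exactly to finitely many problems with independent files. The reduction is explicit whenever those problems are solved, as in Corollary~\ref{cor:cut}(ii).

Our proof does not cover the worst case within the class of memoryless sources, general entropy profiles of three or more files, or relays with noisy observations. We leave these open.

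\end{document}
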